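# Sharp Exponents for the Trade-off Between Coalition Size and Conservatism of Pairwise Assume-Guarantee Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contracts split a temporal logic specification of a network among coalitions of agents, and larger coalitions are expected to be less conservative. This paper quantifies that trade-off for finite-horizon, discrete-time networks with independent local uncertainties. The contracts are pairwise: they are arbitrary promises about the signals that two coalitions exchange. We first show that the best contracts certify exactly the robustness of a tree-like unfolding of the network. We then consider bounded, incrementally exponentially stable closed loops with fixed constants, on graphs with at most $cr^\alpha$ agents in every ball of radius $r$, where $c\ge18$ and $1\le\alpha<2$. The best partition into coalitions of at most $k$ agents loses $\exp(-k^{2-\alpha+o(1)})$ robustness in the worst case, and a partition with this guarantee can be found in polynomial time. At $\alpha=2$ the trade-off disappears. On a square mesh of $N$ agents, the rows lose nothing, while for one deadbeat network every partition into coalitions smaller than $\sqrt N$ has a loss exponential in the horizon. Finally, for input-coupled linear plants with bounded coupling gain and optimized two-way message-passing controllers, the worst-case loss is $k^{-(2-\alpha)+o(1)}$ for conjunctive formulas and does not decay once disjunctions are allowed.

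## I. INTRODUCTION

Requirements on cyber-physical systems are often written in signal temporal logic (STL) [1]. Synthesis for such requirements leads to mixed-integer programs [2], whose worst-case cost is exponential in the number of agents treated together. Assume-guarantee contracts [3] limit this number. The network is partitioned into coalitions, and each coalition is designed against assumptions on its neighbors [4], [5]. Circular assumptions can be justified by induction on time [6], [7].

The price is conservatism, since a coalition must handle everything that its assumptions admit. Kanno, Hoshino, and Hatanaka [8] propose to adjust this price through the partition. They characterize when their decomposition is correct for every partition, and they observe a trade-off between cost and conservatism on a ring of tanks. Their results, however, do not bound the conservatism. It remains unknown how much of it better contracts could remove, how quickly it decreases with the coalition size, and which partition should be chosen.

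Several works study the limits of compositional reasoning. Namjoshi and Trefler [9] show that strongest compositional invariants agree at locally symmetric nodes. Jokić and Nakić [10] obtain neutral supply rates from additive Lyapunov functions on acyclic linear networks. Lomuscio et al. [11] obtain a complete rule by drawing assumptions from ever larger neighborhoods. Peng and Liu [12] identify the best stability certificate available from a given summary of the model. To our knowledge, no earlier result gives a rate in the coalition size, or a lower bound that holds for all pairwise contracts and all partitions of a given size.

In this paper, we give upper and lower bounds with matching exponents. First, we determine exactly what pairwise contracts can certify under a given partition (Theorem 1). For stable closed loops, the worst-case loss is governed by the shortest loop that the partition cuts (Theorem 2). Next, we determine, up to logarithms, how long this loop can be made with coalitions of $k$ agents on graphs of growth exponent $\alpha$ (Theorem 3). Then, for input-coupled linear plants, we also optimize over the controllers (Theorem 4). Finally, we work out the ring and the square mesh. Table I summarizes the results.

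**TABLE I.** Worst-case loss of robustness with coalitions of at most $k$ agents, on graphs of growth $cr^\alpha$ with $c\ge18$

| Setting | Formulas | $1\le\alpha<2$ | $\alpha=2$ |
|---|---|---|---|
| Given stable closed loop (Assumption 1) | any | $\exp(-k^{2-\alpha+o(1)})$ | no decay |
| Linear plant, optimized controllers (Section VI) | conjunctive | $k^{-(2-\alpha)+o(1)}$ | no decay |
| Linear plant, optimized controllers (Section VI) | any | no decay | no decay |

The loss is always measured against a monolithic analysis of the same class of controllers. The lower bounds cover the contracts of [8]. They do not cover methods that check the contracts of many components jointly, such as [13].

We borrow several ideas. Unfoldings are classical in distributed computing [14] and belief propagation [15]. The proof of Theorem 3 starts from Papasoglu's minimal-separator proof [16] of Guth's width theorem [17]. That approach shows that graphs of subquadratic growth have asymptotic dimension at most one [18], which bounds the diameters of the parts. Here the parts must also be connected and contain nearly the fewest possible agents, which takes a further multiscale construction.

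## II. PRELIMINARIES

### A. Agents, Coalitions, and Partitions

The agents $\mathcal I=\{1,\dots,N\}$ are the vertices of a weakly connected directed graph $G=(\mathcal I,E)$ without self-loops, and $\mathcal N_i:=\{j\mid (j,i)\in E\}$. The graph is *symmetric* if every edge has its reverse. Walks, distances, and components ignore directions unless stated otherwise. We write $B(v,r)$ for the closed ball of radius $r$. The class $\mathbb G(c,\alpha)$ consists of the graphs with
$$|B(v,r)|\le cr^\alpha\qquad\text{for all }v\in\mathcal I,\ r\ge1 .$$
As in [8], a *coalition* is a connected set of agents, and a *partition* $P$ divides $\mathcal I$ into coalitions.

The vector $w_i[t]$ holds the plant state, the input, and the controller memory of agent $i$. It evolves for $0\le t<T$ by
$$w_i[t+1]=f_i\big(t,w_i[t],(w_j[t])_{j\in\mathcal N_i},d_i[t]\big).\tag{1}$$
The *private data* $\theta_i=(w_i[0],d_i[0],\dots,d_i[T-1])$ range over a nonempty set $\Theta_i$, independently for different agents. They model initial conditions, disturbances, and plans that are left open. A *run* is the solution of (1) for one choice of private data. The tube-controlled plants of [8] have this form. Unmarked norms are maximum norms or the matrix norms they induce.

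### B. Signal Temporal Logic

Agent $i$ has an STL formula $\varphi_i$ over $w_i$, built from predicates, Boolean connectives, and the bounded operators $\mathbf F$, $\mathbf G$, and $\mathbf U$. Its robustness degree $\rho(\varphi_i,w_i)$ is obtained from the predicate values by minima, maxima, and sign changes [2]. We take all predicates to be 1-Lipschitz, so that
$$|\rho(\varphi_i,w_i)-\rho(\varphi_i,w_i')|\le\max_t\|w_i[t]-w_i'[t]\|.\tag{2}$$
A formula is *conjunctive* if it is built from affine predicates with $\wedge$ and $\mathbf G$ only. Its robustness degree is then concave.

### C. Pairwise Contracts

The edges between different coalitions are grouped into *interfaces*, each of which joins two coalitions. Unless stated otherwise, all edges between two coalitions, in both directions, form one interface.

For an interface $p$, let $y_p[t]$ collect the states of the tails of its edges. Let $y_p^C[t]$ be the part that belongs to coalition $C$. The *record* of $C$ at time $t$ is
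$$\sigma_p^C[t]:=\big(y_p[0],\dots,y_p[t-1],y_p^C[t]\big).$$

**Definition 1 (Pairwise contracts).** A system of pairwise contracts assigns to each interface $p$, and each of its two coalitions $C$, a set $W_p^C$ of records, called the *promise* of $C$ at $p$.

Each coalition assumes the promises made to it and guarantees its own. To state this, define a *local run* of $C$ of length $t\le T$. It consists of private data for the members, arbitrary incoming signals on each interface at times $0,\dots,t-1$, and the resulting states of the members at times $0,\dots,t$. It is *admissible* if $\sigma_p^{C'}[s]\in W_p^{C'}$ for every $s<t$ and every interface $p$ between $C$ and another coalition $C'$.

**Definition 2 (Certified margin).** The contracts *certify* $\rho\in\mathbb R$ if the following hold for every $C\in P$.

1. Every admissible local run of length $t$ has $\sigma_p^C[t]\in W_p^C$ at every interface $p$ of $C$.
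2. Every admissible local run of length $T$ has $\rho(\varphi_i,w_i)\ge\rho$ for all $i\in C$.

The contracts of [8] correspond to *one-way* interfaces, each formed by the edges from one agent into one coalition. In a correct decomposition there, each agent $j$ guarantees a nonempty set $S_j$ of trajectories that is contained in every assumption about $j$. Take the prefixes of $S_j$ as the promise about $j$, and let the receiver promise nothing. The incoming signals of an admissible local run then extend to members of the sets $S_j$. Thus controllers that implement the contracts of [8] satisfy Definition 2 with $\rho=0$.

Merging the interfaces between two coalitions, and conjoining their promises, preserves Definition 2. Our lower bounds for the default grouping therefore hold for every grouping.

## III. PROBLEM FORMULATION

The true margin of the network is
$$\rho^*:=\inf_{\text{runs}}\ \min_{i\in\mathcal I}\rho(\varphi_i,w_i).$$
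Let $\rho_P$ be the supremum of the margins that pairwise contracts certify under $P$. The promises are unrestricted, so the *loss* $\rho^*-\rho_P$ is the conservatism that no choice of pairwise contracts can remove. To bound it, we use the following assumption with constants $M\ge1$, $0<\lambda<1$, and $\Delta>0$.

**Assumption 1.** Any two solutions of (1) that start from arbitrary states at a time $s$, and are driven by the same admissible $d$, satisfy
$$\|w[s+m]-w'[s+m]\|\le M\lambda^m\|w[s]-w'[s]\|.$$
Moreover, there is a reference signal $\bar w$ with $\|w[t]-\bar w[t]\|\le\Delta$ for every run and every $t$.

A stable linear closed loop with bounded uncertainty has such constants. We require neither weak coupling nor stability of the individual agents.

**Problem 1.** For a given partition, determine $\rho_P$, and bound the loss under Assumption 1.

**Problem 2.** For a given $k$, find a partition into coalitions of at most $k$ agents that makes the loss small, and determine the best possible worst-case rate.

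**Problem 3.** Determine this rate when the controllers are designed together with the contracts.

The three problems are the subjects of Sections IV, V, and VI.

## IV. CONSERVATISM UNDER A GIVEN PARTITION

The results of this section hold for every grouping into interfaces. Let $H$ be the multigraph whose vertices are the coalitions and whose edges are the interfaces.

**Definition 3 (Unfolding).** In the universal covering tree of $H$, replace each vertex by a copy of its coalition and each edge by a copy of its interface. The resulting network $\tilde G$ is the *unfolding*, and $\pi:\tilde G\to G$ sends each copy of an agent to the original. Every copy of agent $i$ has the dynamics $f_i$, the formula $\varphi_i$, and its own private data in $\Theta_i$.

Each copy of $i$ has exactly one in-neighbor over each $j\in\mathcal N_i$, so runs of $\tilde G$ are well defined. Let $\tilde\rho$ be the infimum of the robustness degrees over all runs and all agents of $\tilde G$.

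The automorphisms of $\tilde G$ that preserve $\pi$ act transitively on the copies of any agent or interface. Removing a copy of $p$ splits $\tilde G$ into two *branches*. We write $\tilde G_p^C$ for the branch on the side of $C$. Up to isomorphism, it does not depend on the copy removed.

**Theorem 1.** For every network (1) and every partition, $\rho_P=\tilde\rho\le\rho^*$.

*Proof.* Giving all copies of each agent the same data reproduces any run of $G$, so $\tilde\rho\le\rho^*$.

Let some contracts certify $\rho$, and consider a run of $\tilde G$. We use the induction of [6]. Suppose that all records before time $t$ lie in their promises. Then every copy of a coalition performs an admissible local run of length $t$, so its records at time $t$ lie in its promises. Hence all local runs of length $T$ are admissible, and $\tilde\rho\ge\rho$.

Conversely, let $W_p^C$ be the set of records that $\tilde G_p^C$ can produce, with any private data and any signals entering through $p$. Take an admissible local run of $C$ of length $t$, and place it on a copy of $C$. On each adjacent branch $\tilde G_p^{C'}$, choose data that produce $\sigma_p^{C'}[t-1]$. If $t=0$, choose any data.

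The branches are disjoint, so these choices define a run of $\tilde G$. By induction on time, it reproduces the incoming signals up to time $t-1$ and the states of $C$ up to time $t$. Thus every admissible local run is part of a run of $\tilde G$. Its records therefore lie in the promises, and for $t=T$ its robustness degrees are at least $\tilde\rho$. ∎

In particular, pairwise contracts are sound for every partition, and they lose nothing when $H$ is a tree. Otherwise, one agent may be influenced by two independent copies of another. The next definition measures how soon this can happen.

**Definition 4 (Cut loops).** A closed walk of $G$ is *cut* if its lifts to $\tilde G$ are not closed. Equivalently, the walk that it induces in $H$ cannot be reduced to a point by cancelling immediate returns through the same interface. Let $\tau(P)$ be the least $m$ such that two directed walks of length at most $m$, with a common start and a common end, form a cut closed walk. If there is no such $m$, let $\tau(P)=\infty$.

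A loop may cross interfaces without being cut. Let $\mathrm{up}(v,m)$ be the set of vertices of $\tilde G$ with a directed walk of length at most $m$ to $v$. By the definition,
$$\pi\text{ is injective on }\mathrm{up}(v,m)\text{ whenever }m<\tau(P).\tag{3}$$

**Theorem 2.** Fix $G$ and $P$.

(a) Let Assumption 1 hold, and let $1\le L<\tau(P)$ be an integer with $\eta:=M\lambda^L<1$. Then
$$\rho^*-\rho_P\le\varepsilon:=\frac{2\Delta\eta}{1-\eta}.$$
The margin $\rho^*-\varepsilon$ is certified by promises that do not depend on the formulas. Apart from $\Delta$ and $\eta$, each promise depends only on the network, the reference, and the partition within distance $L$ of its interface.

(b) If $\tau(P)<T$, then some linear network on $G$ with conjunctive formulas satisfies Assumption 1 and has $\rho^*-\rho_P\ge\Delta M\lambda^{\tau(P)}$.

*Proof.* (a) The construction resembles $k$-induction [19]. Call a value of a vertex $v$ at time $s$ *bounded* if it is within $\Delta+\varepsilon$ of $\bar w_{\pi v}[s]$. For $v\in\tilde G_p^C$, let $\delta_p(v)$ be the directed distance, within this branch, from $v$ to the tails of $p$. Put a record $\sigma_p^C[t]$ in $W_p^C$ if there are bounded values
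$$\xi_v[s],\qquad \delta_p(v)\le L,\quad 0\le s\le t-\delta_p(v),$$
with two properties:

- They agree with the record on the tails of $p$.
- Every $v$ with $\delta_p(v)<L$ follows (1) for some private data, using the recorded signals on the edges of $p$.

We call such values a *witness*. These promises are local as claimed.

Take an admissible local run of length $t$ on a copy of $C$, and let $\delta(v)$ be the directed distance from $v$ to this copy. If $t\ge1$, attach witnesses for the incoming records at time $t-1$. This gives values $\xi_v[s]$ for $\delta(v)\le L+1$ and $0\le s\le t-\delta(v)$. They are bounded outside the copy of $C$, and they follow (1) wherever $\delta(v)\le L$.

Fix a member $v$ of the copy. By (3), there is a run $w$ of $G$ in which $\pi u$ has the private data of $u$ for every $u\in\mathrm{up}(v,L)$. Vertices without any defined value receive arbitrary data. We show by induction on $s\le t$, for all members at once, that
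$$\|\xi_v[s]-w_{\pi v}[s]\|\le\varepsilon.\tag{4}$$
Note that (4) makes $\xi_v[s]$ bounded.

For $s\le L$, both values are the same function of the data in $\mathrm{up}(v,L)$, so they are equal. For $s>L$, restart $G$ at time $s-L$ with the disturbances of $w$. Give $\pi u$ the state $\xi_u[s-L]$ for $u\in\mathrm{up}(v,L)$, and give all other agents their states in $w$. This is well defined by (3). By downward induction on $m=L,\dots,0$, the restarted solution agrees with $\xi$ on $\mathrm{up}(v,m)$ at time $s-m$.

The values $\xi_u[s-L]$ are bounded, so the restarted solution begins within $2\Delta+\varepsilon$ of $w[s-L]$. Assumption 1 now bounds the left side of (4) by $\eta(2\Delta+\varepsilon)=\varepsilon$.

Thus all values $\xi$ are bounded. Since $\delta_p\ge\delta$ on $\tilde G_p^C$, they restrict to a witness for $\sigma_p^C[t]$ at each interface $p$ of $C$. For $t=T$, (2) and (4) give the margin $\rho^*-\varepsilon$.

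(b) Take two directed walks from $j$ to $i$ of length at most $m$, and pad them to exactly $m$ steps by waiting at a vertex. We place on them a *probe of length $m$*. It has a scalar state $a_0=b_0$ at $j$, scalar states $a_n$ and $b_n$ at the $n$th vertices of the two walks for $0<n<m$, and a scalar state $o$ at $i$. All start at zero, and
$$\begin{aligned}a_0[t+1]&=d[t],\qquad |d[t]|\le\Delta,\\ a_n[t+1]&=\lambda a_{n-1}[t],\qquad b_n[t+1]=\lambda b_{n-1}[t],\\ o[t+1]&=\tfrac12M\lambda\,(a_{m-1}[t]-b_{m-1}[t]).\end{aligned}$$
The $n$th power of the system matrix has norm at most $M\lambda^n$. In every run of $G$, $o\equiv0$ and all states are at most $\Delta$ in magnitude. Assumption 1 therefore holds. Give $i$ the formula $\mathbf G_{[0,T]}(o\le0)$ and the other agents the predicate $0\ge0$, so that $\rho^*=0$.

If the two walks form a cut loop, their lifts ending at one copy of $i$ start at different copies of $j$. The disturbances $\Delta$ and $-\Delta$ at these copies give $o[m+1]=\Delta M\lambda^m$. Take $m=\tau(P)$ and apply Theorem 1. ∎

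Hence, for finite $\tau(P)$ with $M\lambda^{\tau(P)-1}\le1/2$, the worst-case loss is $\Delta M\lambda^{\tau(P)}$ up to a factor of $4/\lambda$, on every graph and for every partition.

With one-way interfaces, separating two mutually coupled agents gives $\tau(P)=2$, because the loop $i\to j\to i$ is cut. On a symmetric graph, contracts of the form used in [8] thus have worst-case loss at least $\Delta M\lambda^2$ under every partition except the grand coalition. For the loss to decay, promises must be allowed to depend on the signals received. From now on we use the default grouping.

## V. DESIGN OF THE PARTITION

By Theorem 2, Problem 2 amounts to making $\tau(P)$ large with small coalitions.

**Theorem 3.** Let $1\le\alpha\le2$.

(a) For every $G\in\mathbb G(c,\alpha)$ and every integer $R\ge1$, there is a partition in which each coalition lies in a ball of radius $R$ and
$$\tau(P)\ge\lfloor R^{2-\alpha}/(4c)\rfloor.$$

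(b) There is $\kappa=\kappa(c)>0$ such that, for every $G\in\mathbb G(c,\alpha)$ and $k\ge2$, one can find in polynomial time a partition into coalitions of at most $k$ agents with
$$\tau(P)\ge\kappa\,k^{2-\alpha}/\log^4k.$$

(c) For every integer $k\ge1$, there is a symmetric planar graph $G_k\in\mathbb G(18,\alpha)$ whose bounded faces have length $4\lceil k^{2-\alpha}\rceil$, such that every partition into coalitions of diameter less than $k$ cuts one of these faces. In particular, coalitions of at most $k$ agents force $\tau(P)\le2\lceil k^{2-\alpha}\rceil$.

The proof uses two lemmas. For $Y\subseteq\mathcal I$, let $P(Y)$ be the partition into the components of $Y$ and the components of $\mathcal I\setminus Y$.

**Lemma 1.** If distinct components of $Y$ are at distance greater than $\ell$, then $\tau(P(Y))>\ell$.

*Proof.* A closed walk of length at most $2\ell$ meets at most one component of $Y$. No two components of $\mathcal I\setminus Y$ are adjacent. The induced walk in $H$ therefore stays in a star, where it reduces to a point. ∎

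A *$q$-cluster* of a set is a maximal subset that is connected by jumps of length at most $q$. Call $Z\subseteq\mathcal I$ *$(q,r)$-separating* if every $q$-cluster of $\mathcal I\setminus Z$ lies in a ball of radius $r$. The next lemma combines the exchange argument of [16] with ball growing [20].

**Lemma 2.** For $G\in\mathbb G(c,\alpha)$ and integers $1\le q\le r$, one can find in polynomial time a $(q,r)$-separating set $Z$ such that, for every $v$,
$$|Z\cap B(v,r/2)|\le8cq\,r^{\alpha-1},\tag{5}$$
$$|Z\cap B(v,4r)|\le49cq\,r^{\alpha-1}\ln(4cr^2).\tag{6}$$

*Proof.* Start from $Z=\mathcal I$. We show that a violation of (5) or (6) yields a smaller separating set, so that at most $N$ exchanges suffice.

Suppose that (5) fails at $v$. The shells $B(v,b+q)\setminus B(v,b)$, for $b=r/2+jq\le r$ and $j=0,1,\dots$, are disjoint subsets of $B(v,2r)$. There are more than $r/(2q)$ of them, so one shell $S$ has $|S|\le8cqr^{\alpha-1}$. Replace $Z$ by $(Z\setminus B(v,r/2))\cup S$. A $q$-cluster of the new complement cannot jump across $S$. It either lies in $B(v,b)$ or avoids the old $Z$, so the new set is separating.

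Suppose that (6) fails at $v$. We divide $V:=B(v,7r)$ into pieces and a discarded set $S$. Put $m=\lfloor r/q\rfloor$. While $V$ is nonempty, choose $u\in V$ and let $n_j=|V\cap B(u,jq)|$. Since $n_0=1$ and $n_{m+1}\le4cr^2$, some $j\le m$ satisfies
$$n_j/n_{j+1}\ge(4cr^2)^{-1/(m+1)}\ge1-(q/r)\ln(4cr^2).$$
Make $V\cap B(u,jq)$ a piece, discard the rest of $V\cap B(u,(j+1)q)$, and remove both sets from $V$.

At the end, the pieces lie in balls of radius $r$ and are more than $q$ apart. At most a fraction $(q/r)\ln(4cr^2)$ of $B(v,7r)$ was discarded, so $|S|$ is at most the right side of (6).

Replace $Z$ by $(Z\setminus B(v,4r))\cup S$. A piece that meets $B(v,4r)$ lies in $B(v,6r)$, so every other vertex within distance $q$ of it belongs to $S$. Hence a $q$-cluster of the new complement that meets $B(v,4r)$ lies in one piece. Every other cluster avoids the old $Z$. The new set is again separating. ∎

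*Proof of Theorem 3.* (a) Put $\ell=\lfloor R^{2-\alpha}/(4c)\rfloor-1$. If $\ell<1$, singletons suffice. Otherwise, consider the sets $Y$ for which every component of $\mathcal I\setminus Y$ lies in a ball of radius $R$. Choose one that minimizes
$$\Phi(Y):=|Y|+\ell\cdot(\text{number of components of }Y).$$
Its components are more than $\ell$ apart, since otherwise adding a shortest path between two of them would decrease $\Phi$. By Lemma 1, it remains to bound the components of $Y$.

Let $v\in Y$. Some sphere $S$ about $v$, of integer radius $r\in(R/2,R]$, has $|S|\le2cR^{\alpha-1}$. The set $(Y\setminus B(v,r-1))\cup S$ is also a candidate. Each of its components either meets $S$ or is a component of $Y$. Minimality therefore gives
$$|Y\cap B(v,r-1)|\le(\ell+1)|S|\le R/2<r.$$
A path from $v$ that leaves $B(v,r-1)$ has at least $r$ vertices in that ball. Hence the component of $v$ lies in $B(v,R)$.

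(b) Let $\Lambda=\lceil\log_2k\rceil$. Let $R$ and then $q$ be the largest powers of two with
$$4R(\Lambda+2)\ln(4ck^2)\le k,\qquad16cq\le R^{2-\alpha},\tag{7}$$
and put
$$s=\Big\lfloor\frac q{2\Lambda+2}\Big\rfloor,\qquad a=\Big\lfloor\frac s2\Big\rfloor-1,\qquad\ell=\Big\lfloor\frac{2a}{\Lambda+1}\Big\rfloor.$$
If $k^{2-\alpha}/\Lambda^4$ is below a constant depending on $c$, singletons suffice for small enough $\kappa$. Otherwise these numbers are positive integers, with $q=\Omega(k^{2-\alpha}/\Lambda^2)$ and $\ell=\Omega(k^{2-\alpha}/\Lambda^4)$. We construct a partition with $\tau(P)>\ell$ in three steps.

*Step 1: a height function.* Write $R=2^Jq$, so that $J\le\Lambda$, and put $r_i=2^{-i}R$. For $0\le i\le J$, let $Z_i$ be the $(q,r_i)$-separating set of Lemma 2. Put $Z_{J+1}=\mathcal I$, and define
$$\mathrm{lev}(u):=\min\{i\mid u\in Z_i\},\qquad h(v):=\max_u\big(s\cdot\mathrm{lev}(u)-\mathrm{dist}(u,v)\big).$$
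The function $h$ is integer-valued and 1-Lipschitz, and $s\cdot\mathrm{lev}(v)\le h(v)\le s(J+1)$. We claim that
$$Q\text{ connected and }\max_Qh-\min_Qh<s\quad\Longrightarrow\quad|Q|\le k.\tag{8}$$

If $\min_Qh=0$, then $Q\subseteq Z_0$. For $v\in Q$, the ball $B(v,R/2)$ contains at least $\min\{|Q|,R/2+1\}$ vertices of $Q$. By (5) and (7), it contains at most $R/2$ of them. Hence $|Q|\le R/2$.

Otherwise, $js<\min_Qh\le(j+1)s$ for some $0\le j\le J$. For $v\in Q$, let $u(v)$ attain the maximum defining $h(v)$. Then $\mathrm{lev}(u(v))>j$ and $\mathrm{dist}(u(v),v)\le s(J+1)-1\le q/2-1$. Since $Q$ is connected, all $u(v)$ lie in one $q$-cluster of $\mathcal I\setminus Z_j$. Thus $Q$ lies in a ball of radius $2r_j$.

On the other hand, $h<(j+2)s$ on $Q$, so $Q\subseteq Z_0\cup\dots\cup Z_{j+1}$. For $i\le\min\{j+1,J\}$ we have $2r_j\le4r_i$, and (6) and (7) give
$$|Q\cap Z_i|\le49cqR^{\alpha-1}\ln(4cR^2)\le4R\ln(4ck^2).$$
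The index $i=J+1$ occurs only if $j=J$, and then the whole ball has at most $4cq^\alpha\le R$ vertices. Summing over $i$ and using (7) proves (8).

*Step 2: level sets.* Let $X=\{v\mid h(v)\equiv0\bmod s\}$, and let $X^+$ be the set of vertices within distance $a$ of $X$. On a component of $\mathcal I\setminus X$, the height stays strictly between two consecutive multiples of $s$. On a component of $X^+$, it stays within $a$ of a single multiple, because $2a\le s-2$. By (8), components of both kinds have at most $k$ vertices.

*Step 3: joining nearby components.* Start with $Y=X$. While two components of $Y$ are within distance $\ell$, add a shortest path between them. Each addition reduces the number of components, so the process ends. For a component $K$ of $Y$, let $e(K)=\max_{v\in K}\mathrm{dist}(v,X)$. We maintain
$$Y\subseteq X^+\qquad\text{and}\qquad4^{e(K)/\ell}\le|K|\ \text{ for every component }K.\tag{9}$$
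This holds initially. By Step 2, it implies $|K|\le k$ and hence $e(K)\le\ell\Lambda/2$.

When $K_1$ and $K_2$ are joined, every vertex of the path is within
$$e':=\tfrac12\big(e(K_1)+e(K_2)+\ell\big)\le\tfrac12\ell(\Lambda+1)\le a$$
of $X$. Moreover, $4^{e'/\ell}\le2\sqrt{|K_1||K_2|}\le|K_1|+|K_2|$. Any other component that the path touches already satisfies (9). The merged component therefore satisfies (9) as well.

At the end, $X\subseteq Y\subseteq X^+$, so all coalitions of $P(Y)$ have at most $k$ agents. Lemma 1 gives $\tau(P(Y))>\ell$. Each step takes polynomial time.

(c) We use a subdivided mesh; see [21] for related uses of subdivisions and of maps to trees. Put $\ell=\lceil k^{2-\alpha}\rceil$ and $n=\lceil k/\ell\rceil$. Let $G_k$ consist of the points of $\{0,\dots,n\ell\}^2$ with a coordinate divisible by $\ell$, with edges in both directions between points at distance one.

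In each of the two directions, a ball of radius $r\ge1$ meets at most $\min\{2r/\ell+1,n+1\}$ mesh lines. This is at most $3r^{\alpha-1}$, by the first term if $r\le k$ and by the second if $r\ge k$. Each line contributes at most $3r$ points, so $G_k\in\mathbb G(18,\alpha)$.

Suppose that no bounded face is cut. These faces generate the fundamental group of the mesh, so no closed walk is cut. Since coalitions are connected, every cycle of $H$ is induced by a closed walk. Hence $H$ is a tree.

The left side of the square, the top side, and the union of the other two sides map to three pairwise intersecting subtrees of $H$. By the Helly property of trees, one coalition meets all three. It therefore meets two opposite sides and has diameter at least $n\ell\ge k$. Finally, the two halves of a cut face show that $\tau(P)\le2\ell$. ∎

We can now solve Problem 2. For each network, take the least loss over partitions into coalitions of at most $k$ agents. Let $\mathcal E(k)$ be the supremum of this quantity over all horizons, all formulas, and all networks on graphs in $\mathbb G(c,\alpha)$ that satisfy Assumption 1.

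**Corollary 1.** Fix $M$, $\lambda$, $\Delta$, $c\ge18$, and $1\le\alpha<2$. For all sufficiently large $k$,
$$\Delta M\,\lambda^{2\lceil k^{2-\alpha}\rceil}\ \le\ \mathcal E(k)\ \le\ 4\Delta M\,\lambda^{\kappa k^{2-\alpha}/\log^4k\,-\,1}.$$
If coalitions are instead required to lie in balls of radius $R$, the worst-case loss is $\exp(-\Theta(R^{2-\alpha}))$. The lower bound on $\mathcal E(k)$ also holds for $\alpha=2$.

*Proof.* For the upper bounds, combine Theorem 3(a) or (b) with Theorem 2(a), noting that $\eta\le1/2$ for large $R$ or $k$.

For the lower bounds, place a separate probe of length $2\lceil k^{2-\alpha}\rceil$ on the two halves of every bounded face of $G_k$. Conjoin their formulas, and take $T$ larger than this length. This single network satisfies Assumption 1. By Theorem 3(c), every permitted partition cuts the loop of one probe. For the statement about radii, take $k=2R+1$. ∎

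The bounds are independent of $N$ and $T$, and the partition depends only on the graph. For linear dynamics and polytopic $\Theta_i$, the promises in Theorem 2(a) are projections of polytopes involving the trajectories of at most $ckL^\alpha$ agents, in addition to the recorded signals. No formula of an outside agent enters them.

## VI. CONTROLLER DESIGN

So far the closed loop was given. One may hope to avoid the lower bounds by choosing controllers that suit the contracts. On the other hand, an optimal controller need not satisfy Assumption 1. In this section we drop that assumption and optimize over controllers.

Let $G$ be symmetric, and consider the input-coupled plant of [8] with disturbances,
$$x_i[t+1]=A_{ii}x_i[t]+B_{ii}u_i[t]+\sum_{j\in\mathcal N_i}B_{ij}u_j[t]+d_i[t].\tag{10}$$
The input $u_i[t]$ lies in a nonempty convex subset $U_i$ of the unit ball, and $\varphi_i$ is written over $(u_i,x_i)$. The *coupling gain* is
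$$g:=\max_i\sum_{t=0}^{T-1}\big\|A_{ii}^t\,[B_{ij}]_{j\in\mathcal N_i}\big\|.$$

Write $d_i[-1]:=x_i[0]$. At each step, every agent forwards all that it knows to its neighbors. The *view* of $i$ at time $t$ thus lists, for each walk $\gamma$ ending at $i$, the values $d[s]$ with $s<t-|\gamma|$ of the agent at which $\gamma$ starts. A *controller* chooses each $u_i[t]\in U_i$ as a function of this view. This includes every deterministic state-feedback law that sends one message per edge and step.

Storing the view in $w_i$ gives a closed loop of the form (1). Let $\rho^{\rm opt}$ and $\rho^{\rm opt}_P$ be the suprema of $\rho^*$ and $\rho_P$ over all controllers.

**Theorem 4.** Consider the plant (10) on a symmetric graph.

(a) If the formulas are conjunctive, $G\in\mathbb G(c,\alpha)$, and $R\ge1$ is an integer with $2R<\tau(P)$, then
$$\rho_P^{\rm opt}\ge\rho^{\rm opt}-\frac{6g\ln(2cR^\alpha)}R.$$

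(b) For all formulas and all partitions, $\rho_P^{\rm opt}\ge\rho^{\rm opt}-2g$.

(c) On $G_k$, there are a plant with $g=1$ and conjunctive formulas such that $\rho^{\rm opt}=0$, while every partition into coalitions of at most $k$ agents has
$$\rho_P^{\rm opt}\le-\frac1{2\lceil k^{2-\alpha}\rceil+1}.$$
After one disjunction is added for each scalar input, $\rho^{\rm opt}$ is still $0$, and every such partition has $\rho_P^{\rm opt}\le-2/3$.

*Proof.* (a) Fix a controller with true margin $\rho^*$. By Theorem 1, it suffices to build a controller that does nearly as well on $\tilde G$. We do so by averaging local solutions, an idea used for linear programs in [22].

Let $\tilde B$ denote balls in $\tilde G$. For $z\in\tilde G$, consider the run $(u^z,x^z)$ of $G$ under the given controller in which $\pi v$ has the data of $v$ for each $v\in\tilde B(z,R)$. All other agents have fixed default data. This is well defined by (3).

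Put $\beta=\ln(2cR^\alpha)/R$ and
$$\psi_v(z):=\max\{e^{-\beta\,\mathrm{dist}(v,z)}-e^{-\beta R},0\},\qquad\mu_v:=\psi_v/\|\psi_v\|_1.$$
The vertex $v$ applies the input
$$u_v[t]:=\sum_z\mu_v(z)\,u^z_{\pi v}[t]\in U_{\pi v}.\tag{11}$$

We first check that (11) is a controller. For $v,v'\in\tilde B(z,R)$, a shortest path from $\pi v'$ to $\pi v$ has length at most $2R$. By (3), its lift ending at $v$ starts at $v'$. Hence $\mathrm{dist}(v',v)=\mathrm{dist}(\pi v',\pi v)$, and all data needed to compute $u^z_{\pi v}[t]$ are in the view of $v$ at time $t$. The construction is invariant under the automorphisms that preserve $\pi$, so all copies of an agent use the same function of their view. On views that never arise in $\tilde G$, define this function arbitrarily.

Next, let $v$ and $v'$ be adjacent. The difference $\psi_v-\psi_{v'}$ is supported in $\tilde B(v,R)$, which has at most $cR^\alpha$ vertices by (3). It satisfies
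$$|\psi_v(z)-\psi_{v'}(z)|\le\beta\big(\psi_v(z)+\psi_{v'}(z)+e^{-\beta R}\big).$$
Let $S=\max\{\|\psi_v\|_1,\|\psi_{v'}\|_1\}$. Since $cR^\alpha e^{-\beta R}=1/2\le S$, summing over $z$ gives $\|\psi_v-\psi_{v'}\|_1\le3\beta S$. Therefore
$$\|\mu_v-\mu_{v'}\|_1\le2\|\psi_v-\psi_{v'}\|_1/S\le6\beta.\tag{12}$$

Put $\hat x_v=\sum_z\mu_v(z)x^z_{\pi v}$. By concavity, $(u_v,\hat x_v)$ has robustness at least $\rho^*$. By linearity, $\hat x_v$ obeys (10) with the data and the input of $v$, and with the neighbor inputs $\sum_z\mu_v(z)u^z_{\pi v'}$. By (12), these differ from the actual inputs $u_{v'}$ by at most $6\beta$. Hence $\|x_v[t]-\hat x_v[t]\|\le6g\beta$, and (2) gives the claim.

(b) Repeat the construction with $R=0$ and with $\mu_v$ the point mass at $v$. Concavity is not needed, and $\|\mu_v-\mu_{v'}\|_1=2$.

(c) Let $m=4\lceil k^{2-\alpha}\rceil$ and $T=m+2$. For each bounded face $v_0,\dots,v_{m-1}$ of $G_k$, give $v_n$ a separate input $u_n\in[-1,1]$ and a state with
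$$e_n[t+1]=u_n[t]-u_{n-1}[t],$$
where indices are taken modulo $m$. Give $v_0$ a further state with $e'[t+1]=u_0[t]-b$, where $b\in\{-1,1\}$ is a constant private disturbance. All states start at zero, and $g=1$.

The formulas require all these states to vanish at time $T$. Each requirement is a pair of inequalities, with robustness $-|e_n[T]|$ or $-|e'[T]|$. On $G_k$, every agent of the face learns $b$ by time $T-1$ and can apply it. Thus $\rho^{\rm opt}=0$.

Now fix any controller and any permitted partition. By Theorem 3(c), some face lifts to a walk of $m$ edges between two different copies of $v_0$. Give these copies $b=1$ and $b=-1$. Let $u_0,\dots,u_m$ be the inputs along the walk at time $T-1$. If $\tilde\rho\ge-\epsilon$, then
$$|u_0-1|\le\epsilon,\qquad|u_n-u_{n-1}|\le\epsilon\ \ (1\le n\le m),\qquad|u_m+1|\le\epsilon.$$
Hence $\epsilon\ge2/(m+2)$, and Theorem 1 gives the first bound.

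Finally, require $(u_n\ge1)\vee(u_n\le-1)$ at time $T-1$. The controller above still has margin $0$ on $G_k$. If $\epsilon<2/3$, then all $|u_n|$ along the walk exceed $1/3$, and $u_0>0>u_m$. Two consecutive inputs then differ by more than $2/3$, a contradiction. ∎

**Corollary 2.** Fix $c\ge18$ and $1\le\alpha<2$. Consider plants (10) with $g\le1$ and finite $\rho^{\rm opt}$ on symmetric graphs in $\mathbb G(c,\alpha)$, under the best partition into coalitions of at most $k$ agents. For conjunctive formulas, the worst case of $\rho^{\rm opt}-\rho_P^{\rm opt}$ is
$$\Omega\big(k^{-(2-\alpha)}\big)\quad\text{and}\quad O\big(k^{-(2-\alpha)}\log^5k\big).$$
For general formulas, it lies in $[2/3,2]$ for every $k$. For $\alpha=2$, the two worst cases lie in $[1/3,2]$ and $[2/3,2]$, respectively.

*Proof.* Apply Theorem 4(a) to the partition of Theorem 3(b), with $R$ of order $k^{2-\alpha}/\log^4k$. The other bounds are Theorem 4(b) and (c). ∎

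## VII. EXAMPLES

*The directed ring.* Consider the graph of the tank network in [8], with a fixed closed loop (1). Every partition with at least three coalitions has the same unfolding, an infinite chain, and has $\tau(P)=N$. By Theorem 1, all these partitions have exactly the same $\rho_P$. Under Assumption 1, Theorem 2(a) applies to singletons with $L=N-1$ whenever $M\lambda^{N-1}<1$. Among these partitions, larger coalitions can therefore help only by allowing different controllers or plans, or by compensating for a restricted form of promise.

*The square mesh.* Let $G$ be the symmetric $n\times n$ mesh, with $n\ge2$ and $N=n^2$. For the partition into rows, $H$ is a path. Coalitions of $\sqrt N$ agents thus lose nothing, whatever the dynamics and formulas.

Now place five scalar states on every unit square: $s$ at one corner, $o$ at the opposite corner, $a$ and $z$ at a third corner, and $b$ at the fourth. All start at zero, and
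$$s^+=z+d,\qquad a^+=s,\qquad b^+=s,\qquad o^+=a-b,\qquad z^+=o,\qquad|d|\le\Delta,$$
where $+$ denotes the next time step. The system matrix satisfies $A^5=0$, and all its powers have norm at most $2$. In every run, $o\equiv z\equiv0$. Assumption 1 therefore holds for any $\lambda$ with $M=2\lambda^{-4}$, and the formulas $\mathbf G_{[0,T]}(o\le0)$ give $\rho^*=0$.

By Theorem 3(c) with $\alpha=2$ and $k=n-1$, every partition into coalitions of fewer than $\sqrt N$ agents cuts some unit square. The fundamental group of $H$ is free, and hence has no torsion, so this square lifts to a two-sided infinite path. The copies $s_j$, $j\in\mathbb Z$, along the path obey
$$o_j[t+2]=s_j[t]-s_{j+1}[t],\qquad s_j[t+4]=o_j[t+2]+d_j[t+3].$$
The disturbances $d_j\equiv(-1)^j\Delta$ give $s_j[4m+1]=(-1)^j(2^{m+1}-1)\Delta$. By Theorem 1, for $T\ge3$,
$$\rho^*-\rho_P\ge2^{\lfloor(T+1)/4\rfloor}\Delta.$$
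Lowering the size limit from $\sqrt N$ to $\sqrt N-1$ thus changes the least loss from zero to an amount exponential in the horizon.

## VIII. CONCLUSION

We showed that pairwise contracts certify exactly the margin of the unfolded network. For stable closed loops, the worst-case loss is set by the shortest loop that the partition cuts. On graphs of growth exponent $\alpha<2$, coalitions of $k$ agents can leave all loops uncut up to length $k^{2-\alpha}$, apart from logarithmic factors, and in general no further. This gives a stretched-exponential trade-off for stable closed loops and a polynomial one for optimal design with conjunctive formulas. On meshes, and for optimal design with disjunctions, no fixed coalition size makes the worst-case loss vanish.

Future work includes closing the logarithmic gap in Theorem 3(b) and treating contracts among three or more coalitions. The controller of Theorem 4(a) is derived from a controller for the whole network, and it would be useful to compute it from local models alone.

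## REFERENCES

[1] O. Maler and D. Nickovic, "Monitoring temporal properties of continuous signals," in *Proc. FORMATS/FTRTFT*, 2004.

[2] C. Belta and S. Sadraddini, "Formal methods for control synthesis: An optimization perspective," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 2, 2019.

[3] A. Benveniste et al., "Contracts for system design," *Found. Trends Electron. Des. Autom.*, vol. 12, 2018.

[4] S. Sadraddini, J. Rudan, and C. Belta, "Formal synthesis of distributed optimal traffic control policies," in *Proc. ICCPS*, 2017.

[5] K. Ghasemi, S. Sadraddini, and C. Belta, "Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts," arXiv:2208.01701, 2022.

[6] M. Abadi and L. Lamport, "Conjoining specifications," *ACM Trans. Program. Lang. Syst.*, vol. 17, no. 3, 1995.

[7] A. Saoud, A. Girard, and L. Fribourg, "Assume-guarantee contracts for continuous-time systems," *Automatica*, vol. 134, 2021.

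[8] K. Kanno, K. Hoshino, and T. Hatanaka, "Contract-based decomposition of temporal logic specifications for networked systems under arbitrary partitions," arXiv:2609.23579, 2026.

[9] K. S. Namjoshi and R. J. Trefler, "Local symmetry and compositional verification," in *Proc. VMCAI*, 2012.

[10] A. Jokić and I. Nakić, "On structured Lyapunov functions and dissipativity in interconnected LTI systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[11] A. Lomuscio, B. Strulo, N. Walker, and P. Wu, "Assume-guarantee reasoning with local specifications," in *Proc. ICFEM*, 2010.

[12] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

[13] M. Sharf, B. Besselink, and K. H. Johansson, "Contract composition for dynamical control systems: Definition and verification using linear programming," *Automatica*, vol. 164, 2024.

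[14] D. Angluin, "Local and global properties in networks of processors," in *Proc. STOC*, 1980.

[15] Y. Weiss, "Correctness of local probability propagation in graphical models with loops," *Neural Comput.*, vol. 12, 2000.

[16] P. Papasoglu, "Uryson width and volume," arXiv:1909.03738, 2019.

[17] L. Guth, "Volumes of balls in Riemannian manifolds and Uryson width," *J. Topol. Anal.*, vol. 9, no. 2, 2017.

[18] P. Papasoglu, "Polynomial growth and asymptotic dimension," arXiv:2107.01972, 2021.

[19] M. Sheeran, S. Singh, and G. Stålmarck, "Checking safety properties using induction and a SAT-solver," in *Proc. FMCAD*, 2000.

[20] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, no. 4, 1985.

[21] I. Benjamini and A. Georgakopoulos, "Triangulations of uniform subquadratic growth are quasi-trees," arXiv:2106.06443, 2021.

[22] P. Floréen, P. Kaski, T. Musto, and J. Suomela, "Approximating max-min linear programs with local algorithms," in *Proc. IPDPS*, 2008.
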